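# When does unrelated surrogate data help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small sample from a target distribution can be combined with 'surrogate' data from another source by weighted empirical risk minimization (ERM). Jain, Montanari and Sasoglu found that even unrelated surrogate data can lower the test error. They connected this to Stein's paradox, and proposed a scaling law under which some positive weight is always beneficial. We ask in which models this is true, and prove the following. (i) For smooth convex losses in fixed dimension, the effect of a surrogate is decided by the *reverse* learning curve: train on real data and test on surrogate data. When this curve approaches its limit from below, tuning the weight cannot make the surrogate useful. (ii) Among exponential families with full convex support, every surrogate helps only in the Gaussian location model. Among hierarchical log-linear models, every surrogate helps exactly in the decomposable ones. In logistic regression with Gaussian covariates, arbitrary surrogate labels always help exactly when $d\ge 2$. (iii) A weight that depends on the data can succeed where every fixed weight fails. An integral test determines when such a weight exists.

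## 1 Introduction and overview

### 1.1 Motivation and formulation

We observe $n$ i.i.d. real samples $z_i\sim\mathcal D$ and, independently, $m$ i.i.d. surrogate samples $z_i^s\sim\mathcal D^s$. Given a loss $\ell$ and a weight $\alpha\in[0,1]$, weighted ERM computes
$$
\hat\theta(\alpha)\in\arg\min_{\theta\in\Theta}\Big\{\frac{1-\alpha}{n}\sum_{i=1}^n\ell(\theta;z_i)+\frac{\alpha}{m}\sum_{i=1}^m\ell(\theta;z^s_i)\Big\}.
$$
Let $R$ and $R^s$ be the population risks under $\mathcal D$ and $\mathcal D^s$, and let $\theta_*$ minimize $R$. We allow $m=\infty$, in which case the second average is $R^s$. This case also covers any fixed surrogate dataset, by taking $\mathcal D^s$ to be its empirical distribution.

Jain, Montanari and Sasoglu [JMS24] predict the test error of $\hat\theta(\alpha)$ from two learning curves. These are the excess errors $R^{\rm ex}_{\rm or}(n)$ and $R^{\rm ex}_{\rm su}(m)$ of models trained on a single source and tested on real data. With the parametric exponent, their law reads
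$$
R(\hat\theta(\alpha))-R(\theta_*)\approx \alpha^2R^{\rm ex}_{\rm su}(m)+(1-\alpha)^2R^{\rm ex}_{\rm or}(n).\tag{1}
$$
The slope of the right side at $\alpha=0$ is $-2R^{\rm ex}_{\rm or}(n)$, which is negative whatever $\mathcal D^s$ may be. For Gaussian mean estimation the law is exact, and the negative slope is a form of Stein's paradox. This suggests the question we study:

*In which statistical models does every surrogate help?*

The unregularized minimizer may fail to exist on a rare event. We therefore truncate the loss, as in [Har98], and set
$$
\mathscr R_n(\alpha):=\mathbb E\min\{R(\hat\theta(\alpha))-R(\theta_*),\,1\}.
$$
The integrand is $1$ when there is no minimizer. The truncation level plays no role in our results. We use two terms throughout.

- A surrogate **helps** if, for all large $n$, some $\alpha$ satisfies $\mathscr R_n(\alpha)<\mathscr R_n(0)$.
- A surrogate **hurts** if, for each $k$ and all $n\ge n_0(k)$, we have $\mathscr R_n(\alpha)>\mathscr R_n(0)$ for *every* $\alpha\in[n^{-k},1]$.

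### 1.2 Summary of results

**Reciprocity.** Let $R^{\rm rev}(n)$ be the expected value of $R^s(\hat\theta(0))-R^s(\theta_*)$. This is the learning curve of the model trained on real data and tested on surrogate data, measured from its limit. It can have either sign. We show that the term linear in $\alpha$ in Eq. (1) should be $-2\alpha R^{\rm rev}(n)$ (Section 3.1). The model need not be well specified.

**Models in which every surrogate helps.** We determine the sign of this term in three settings.

1. For exponential families with convex support $\mathbb R^d$, every surrogate helps only in the Gaussian location model. Harmful surrogates also exist in every scale family and in every bounded non-atomic family (Section 3.2).
2. For hierarchical log-linear models, every surrogate helps if and only if the model is decomposable. For Ising models this means that the graph is chordal (Section 3.3).
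3. For logistic regression with Gaussian covariates, every labeling rule helps at every $\theta_*$ if and only if $d\ge2$ (Section 3.4).

**Data-driven weights.** In every bounded exponential family, a weight proportional to the determinant of the estimated Fisher information makes every surrogate useful at every $\theta_*$. This includes the surrogates that hurt under fixed weights. For general families we give a necessary and sufficient integral test, which reduces to Stein's condition $d\ge3$ in the Gaussian case (Section 3.5).

### 1.3 Related work

Guarantees for borrowing from a biased source are known for Gaussian estimates [GS91] and linear regression [COS15]. They have been extended to other models through first-order asymptotic approximations [Han16, HM24, WL26]. Such approximations do not settle our question. Under a fixed shift, the best weight is of order $1/n$ and the gain is of order $n^{-2}$. At this scale the $O(1/n)$ bias of ERM matters as much as its variance. For the same reason, the proof of [JMS24, Proposition B.1] does not determine the sign of the gain, since it leaves a remainder of order $\alpha/n$.

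Lam and Wang [LW26] show that a broad class of perturbations of ERM gains at most $O(n^{-2})$ in the absence of correct side information. Gains of this order are analyzed for distributionally robust methods in [AP22, GKL23], where both signs occur. Covert et al. [CJHZ24] fit scaling laws for the value of single data points and observe negative values. High-dimensional analyses of particular models with auxiliary data include [LH24, WCMM26].

Our expansions use classical second-order asymptotics. The closest work is Hartigan's [Har98], which expresses second-order Kullback–Leibler risk through a differential operator. Eq. (6) below is a formula of that type. The bias formula behind Eq. (4) is standard [Fir93], and integral tests for admissibility go back to [Bro71, GS81]. Our contributions are the reciprocity law, the characterizations of models, and the test for weighted ERM. To our knowledge these are new.

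## 2 Covariance estimation, loss of diversity, an exact threshold

We begin with an example that needs neither asymptotics nor truncation. Let $\mathcal D=\mathsf N(0,\Sigma_*)$ on $\mathbb R^p$, and fit the covariance under the log loss. Let $m=\infty$ and $\mathcal D^s=\mathsf N(0,s\Sigma_*)$. For $s<1$, this describes a generator with the correct correlations but too little diversity. Weighted ERM returns $(1-\alpha)\hat S+\alpha s\Sigma_*$, where $\hat S=n^{-1}\sum_i z_iz_i^{\mathsf T}$.

**Proposition 2.1.** *Let $n\ge12(p+1)$ and*
$$
s_*:=\frac{(p+1)(n-p)(n-p-3)}{n\,[\,2(p+1)n-p(p+3)\,]}.
$$
*If $s>s_*$, every small enough $\alpha>0$ strictly lowers the expected test error. If $0<s\le s_*$, every $\alpha\in(0,1]$ strictly raises it.*

The proof is in Appendix A. For fixed $p$, we have $s_*\to1/2$ as $n\to\infty$. Synthetic data that have lost more than half of the variance are therefore harmful at every weight. If $p/n\to\gamma\in(0,1/12)$, then $s_*\to(1-\gamma)^2/(2-\gamma)$, so the phenomenon persists in high dimension.

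The reason is that the fitted precision matrix $\hat S^{-1}$ is biased upward. An under-dispersed surrogate reduces its variance but adds to its bias.

The inputs of Eq. (1) cannot detect this. Indeed $R^{\rm ex}_{\rm su}(\infty)=\frac p2(s^{-1}+\log s-1)$, so each harmful $s$ shares its value with a helpful $s'>1$.

## 3 Theoretical results

### 3.1 Smooth convex losses

**Assumption 1.** The set $\Theta\subseteq\mathbb R^d$ is open and convex, and the following hold.

(a) The loss is convex in $\theta$, the risks $R,R^s$ are finite, and $H:=\nabla^2R(\theta_*)\succ0$.

(b) On a ball around $\theta_*$, the loss is $C^4$ in $\theta$. Its derivatives of orders one to four are bounded in operator norm by a function $M(z)$ that has all moments under $\mathcal D$ and $\mathcal D^s$.

All derivatives in the next definitions are taken at $\theta_*$. Let $K,K_s$ be the covariances of $\nabla\ell$ under $\mathcal D,\mathcal D^s$. Set $\Sigma:=H^{-1}KH^{-1}$, $g:=\nabla R^s$, $H_s:=\nabla^2R^s$, and
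$$
b:=H^{-1}\Big(\mathbb E_{\mathcal D}[\nabla^2\ell\,H^{-1}\nabla\ell]-\tfrac12\nabla^3R[\Sigma]\Big).
$$
Thus $b/n$ is the leading bias of $\hat\theta(0)$. Define
$$
A_m:=\langle g,H^{-1}g\rangle+\frac1m\operatorname{Tr}(H^{-1}K_s),\qquad B:=\operatorname{Tr}(H_s\Sigma)+2\langle g,b\rangle.\tag{2}
$$
Formally, $R^{\rm rev}(n)$ is the expectation of $R^s(\hat\theta(0))-R^s(\theta_*)$ clipped to $[-1,1]$, again with value $1$ when there is no minimizer.

**Theorem 1.** *Fix $m\in\{1,2,\dots,\infty\}$. Under Assumption 1, the following hold.*

*(a) $R^{\rm rev}(n)=B/(2n)+O(n^{-3/2})$.*

*(b) For each $k$, uniformly in $\alpha\in[0,1]$,*
$$
\mathscr R_n(\alpha)-\mathscr R_n(0)=\frac{A_m}{2}\alpha^2-2\alpha R^{\rm rev}(n)+O\big(\alpha n^{-3/2}+\alpha^2n^{-1/2}+\alpha^3+n^{-k}\big).\tag{3}
$$

*(c) The surrogate helps if $B>0$ and hurts if $B<0$. If $A_m>0$ and $B_+:=\max(B,0)$, then*
$$
\inf_\alpha\mathscr R_n(\alpha)-\mathscr R_n(0)=-\frac{B_+^2}{2A_mn^2}+o(n^{-2}).
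$$
*The weight $\alpha=B_+/(A_mn)$ attains this value up to $o(n^{-2})$.*

The proof is in Appendix B. Since $B$ does not depend on $m$, collecting more samples from a harmful source does not make it useful.

**Remark 3.1.** Here is an informal explanation of the linear term in Eq. (3). The influence of one distribution on the test error under another is symmetric in the two distributions (cf. [KL17]). We may therefore give weight $\alpha$ to the real *population* and test on surrogate data. This shrinks the sampling noise by the factor $1-\alpha$, as if $n$ had become $n/(1-\alpha)^2$, and so it changes $R^{\rm rev}(n)$ by about $-2\alpha R^{\rm rev}(n)$.

'Train on real, test on synthetic' is used as a diagnostic for generative models [EHR17]. Theorem 1 shows that its dependence on $n$ measures their value for training.

### 3.2 Exponential families

Let $\nu$ be a probability measure on $\mathbb R^d$ that is not carried by a hyperplane. Set
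$$
P_\theta(dx)=e^{\langle\theta,x\rangle-\psi(\theta)}\nu(dx),\qquad \ell(\theta;x)=\psi(\theta)-\langle\theta,x\rangle,
$$
and assume that $\Theta=\{\psi<\infty\}$ is open. Let $\mathcal M$ be the interior of the convex hull of the support of $\nu$. The mean map $\nabla\psi$ is an analytic diffeomorphism from $\Theta$ onto $\mathcal M$ [Bro86, Chapter 3]. Write $V(\mu)$ for the covariance of the member with mean $\mu$. The convex conjugate $\varphi=\psi^*$ satisfies $\nabla^2\varphi=V^{-1}$ on $\mathcal M$.

Let $\mathcal D=P_{\theta_*}$ have mean $\mu$, and let the surrogate have mean $\mu_s$. Then $H=K=H_s=V(\mu)$ and $g=\mu-\mu_s$. Moreover $b=-\frac12V^{-1}\nabla_\theta\log\det V=-\frac12\nabla_\mu\log\det V$. Hence
$$
B(\mu,\mu_s)=d+\langle\mu_s-\mu,\nabla_\mu\log\det V(\mu)\rangle.\tag{4}
$$

This is affine in $\mu_s$ and equals $d$ at $\mu_s=\mu$. If it vanishes somewhere in the open set $\mathcal M$, it therefore also takes negative values there. By Theorem 1, exactly one of the following holds.

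- $B>0$ on $\mathcal M\times\mathcal M$. Every surrogate $P_{\theta_s}$ then helps at every $\theta_*$, and we call the family **benign**.
- Some surrogate $P_{\theta_s}$ hurts at some $\theta_*$.

Equivalently, the family is benign if and only if $B\ge0$ on $\mathcal M\times\overline{\mathcal M}$.

**Theorem 2.**

*(a) Suppose $\mathcal M=\mathbb R^d$. The family is benign if and only if it is a Gaussian location family. Otherwise, for almost every $\mu$, the means of harmful surrogates include an open half-space.*

*(b) If $\mathcal M$ is bounded and $\nu$ has no atoms, the family is not benign.*

*(c) If the family is closed under $x\mapsto cx$ for all $c>0$, then $B(\mu,s\mu)=d(2s-1)$ and the family is not benign.*

The proof is in Appendix C. Part (b) applies, for instance, to the von Mises–Fisher family. Part (c) applies to gamma scale families and to all centered Gaussian graphical models.

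### 3.3 Hierarchical log-linear models

Let $z=(z_1,\dots,z_p)$ range over a product $\mathcal Z$ of finite sets, each with at least two elements. Let $\mathcal C$ be a family of subsets of $[p]$ that contains the singletons and is closed under taking subsets. Let $\mathcal F$ be the span of the functions of $z_C$, for $C\in\mathcal C$.

The hierarchical model consists of the distributions $P\propto e^f$ with $f\in\mathcal F$. It is an exponential family with statistic $x(z)$, where $1,x_1,\dots,x_d$ is any basis of $\mathcal F$. The model is *decomposable* if $\mathcal C$ is the family of all cliques of a chordal graph.

**Theorem 3.** *A hierarchical log-linear model is benign if and only if it is decomposable. In the decomposable case, every distribution $\mathcal D^s$ on $\mathcal Z$ helps, and*
$$
B=\mathbb E_{z\sim\mathcal D^s}\big\langle x(z)-\mu,\,V(\mu)^{-1}(x(z)-\mu)\big\rangle>0 .
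$$

The proof is in Appendix D. For an Ising model with external fields on a tree, any surrogate dataset helps, even a single arbitrary configuration. On the four-cycle, there are two Ising distributions such that samples from one hurt in learning the other.

Decomposability also characterizes the graphical models with rational maximum likelihood estimators [GMS06]. Theorem 3 gives it a characterization in terms of test error.

### 3.4 Logistic regression

Let $x\sim\mathsf N(0,I_d)$ and $\mathbb P(y=1\mid x)=\sigma(\langle\theta_*,x\rangle)$, where $y\in\{0,1\}$ and $\sigma(t)=1/(1+e^{-t})$. We train and test with the logistic loss. The surrogate covariates have the same law, but their labels follow an *arbitrary* conditional distribution. They might come from another classifier, from coin flips, or from an adversary.

**Theorem 4.**

*(a) If $d\ge2$, every such surrogate helps, at every $\theta_*\in\mathbb R^d$.*

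*(b) If $d=1$ and $|\theta_*|\ge4$, the labels $y=\mathbf 1\{\theta_*x>0\}$ hurt.*

The proof is in Appendix E. It shows that in every dimension, $B$ is smallest when the labels are those of the Bayes classifier. A linear change of variables extends the theorem to any nondegenerate covariance.

### 3.5 Data-driven weights

We return to exponential families, with $m=\infty$ or with a fixed surrogate dataset of mean $\mu_s$. A *rule* is a continuous function $t:\mathcal M\to[0,\infty)$ that is $C^1$ away from $\mu_s$. It selects
$$
\alpha=\min\{1,\,t(\bar x)/n\},
$$
where $\bar x$ is the mean of the real data. We set $\alpha=0$ if $\bar x\notin\mathcal M$.

Let $\mathscr R_n[t]$ be the resulting truncated risk, and let
$$
\Gamma_t(\mu):=\lim_{n\to\infty}n^2\big(\mathscr R_n[t]-\mathscr R_n(0)\big).
$$
The limit exists by Eq. (6) below. We call the rule *improving* if $\Gamma_t(\mu)<0$ for all $\mu\in\mathcal M$.

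For $\Delta:=\mu-\mu_s\ne0$, define
$$
J(\mu):=\int_{\{s\ge1:\ \mu_s+s\Delta\in\mathcal M\}}\big\langle\Delta,\operatorname{adj}V(\mu_s+s\Delta)\,\Delta\big\rangle\,\frac{ds}{s^{d-1}},
$$
where $\operatorname{adj}V=(\det V)V^{-1}$.

**Theorem 5.**

*(a) Suppose $\mathcal M$ has finite diameter $D$, and let $t=d\,4^{d-1}D^{-2d}\det V$. Then $\Gamma_t\le-\frac d2\,t<0$ for every $\mu_s\in\overline{\mathcal M}$.*

*(b) For any family and any $\mu_s\in\mathcal M$, an improving rule exists if and only if $J$ is locally bounded on $\mathcal M\setminus\{\mu_s\}$. Every rule with $\Gamma_t\le0$ on $\mathcal M$ satisfies $t\le2\det V/J$ away from $\mu_s$.*

The proof is in Appendix F. For $\mathsf N(\mu,I_d)$, the integral is infinite when $d\le2$ and equals $\|\Delta\|^2/(d-2)$ otherwise. Part (b) then gives the James–Stein range $t\le2(d-2)/\|\Delta\|^2$.

**Remark 3.2.** Being benign and having an improving rule are independent properties. For independent Poisson counts, $V=\operatorname{diag}(\mu)$ and $B=\sum_i\mu_{s,i}/\mu_i>0$, yet $J(2\mu_s)=\infty$. In a scale family, $V(c\mu)=c^2V(\mu)$, which again gives $J(2\mu_s)=\infty$. Thus all four combinations occur.

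| | An improving rule exists | No improving rule |
|---|---|---|
| **Benign** | Gaussian means with $d\ge3$; decomposable models | Gaussian means with $d\le2$; Poisson counts |
| **Not benign** | Non-decomposable models; bounded non-atomic families | Scale families |

## 4 Discussion

Outside the Gaussian location model, a surrogate changes the bias of ERM as well as its variance. The two effects have the same order, and the reverse learning curve records their sum. Measuring this curve needs no additional training, since one only has to evaluate on surrogate data the models already trained to fit $R^{\rm ex}_{\rm or}(n)$.

Our results have three limitations. *First,* apart from Proposition 2.1, they concern fixed $d$, a fixed pair of distributions, and no explicit regularizer. They are not uniform in $\theta_*$. The gains are of order $n^{-2}$, as in the Gaussian example of [JMS24] under a fixed shift. *Second,* the training and test losses coincide, so Theorem 4 does not address classification error. *Third,* Theorem 2 does not classify all continuous families. For example, the product of a gamma scale family and a one-dimensional Gaussian location family has $B=2\mu_{s,1}/\mu_1$, and is therefore benign.

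## Appendix A. Covariance estimation: Proofs for Section 2

Let $\Lambda$ be a uniformly chosen eigenvalue of $\Sigma_*^{-1}\hat S$. The expected excess error is $\frac p2\Phi(\alpha)$, where
$$
\Phi(\alpha):=\mathbb Ef\big((1-\alpha)\Lambda+\alpha s\big),\qquad f(v):=v^{-1}+\log v-1.
$$
The Wishart and inverse Wishart moment formulas [vR88] give $\mathbb E\Lambda=1$, $\operatorname{Var}\Lambda=(p+1)/n$, and
$$
c_1:=\mathbb E\Lambda^{-1}=\frac n{n-p-1},\qquad c_2:=\mathbb E\Lambda^{-2}=c_1\frac{n(n-1)}{(n-p)(n-p-3)}.
$$
In this notation $s_*=(c_1-1)/(c_2-c_1)$. By dominated convergence, $\Phi'(0)=c_1-1-s(c_2-c_1)$. This is negative for $s>s_*$, which proves the first claim.

Now let $s\le s_*$ and $\alpha\in(0,1]$. Set $D:=\mathbb E[(\Lambda-1)^2/\Lambda^2]=c_2-2c_1+1$. We have $\mathbb E[(\Lambda-1)^2/\Lambda]=c_1-1\ge\operatorname{Var}\Lambda$. By Cauchy–Schwarz,
$$
D\ge\frac{(c_1-1)^2}{\operatorname{Var}\Lambda}\ge c_1-1\ge\operatorname{Var}\Lambda.
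$$
With $\varrho:=(1-s)/s$, the condition $s\le s_*$ reads $\varrho(c_1-1)\ge D$. In particular $\varrho\ge1$.

Write $(1-\alpha)\Lambda+\alpha s=\lambda w_\kappa$, where
$$
\lambda=1-\alpha(1-s),\qquad \kappa=(1-\alpha)/\lambda\in[0,1),\qquad w_\kappa=1+\kappa(\Lambda-1).
$$
Let $\eta:=\lambda^{-1}-1=\varrho(1-\kappa)$, $G(\kappa):=\mathbb Ef(w_\kappa)$ and $e(\kappa):=\mathbb Ew_\kappa^{-1}-1$. Then
$$
\Phi(\alpha)-\Phi(0)=[G(\kappa)-G(1)]+\eta\,e(\kappa)+[\eta-\log(1+\eta)].
$$
We bound the three terms in turn.

- We have $G'(\kappa)=\kappa\,\mathbb E[(\Lambda-1)^2/w_\kappa^2]$. The expectation is convex in $\kappa$, so it is at most $\max(\operatorname{Var}\Lambda,D)=D$. Hence $G(\kappa)-G(1)\ge-(1-\kappa)D$.
- The function $e$ is convex, so $e(\kappa)\ge c_1-1-(1-\kappa)(c_2-c_1)$.
- Since $\eta\le\varrho$ and $\varrho\ge1$, we have $\eta-\log(1+\eta)\ge\eta^2/(2+2\varrho)\ge\varrho(1-\kappa)^2/4$.

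Adding these bounds and using $\varrho(c_1-1)\ge D$,
$$
\Phi(\alpha)-\Phi(0)\ge\varrho(1-\kappa)^2\big[\tfrac14-(c_2-c_1)\big].
$$
Finally, $n\ge12(p+1)$ gives $c_1\le\frac{12}{11}$ and $c_2/c_1\le\big(1-\frac{2p+2}{n-1}\big)^{-1}\le\frac{23}{19}$. Thus $c_2-c_1\le\frac{48}{209}<\frac14$. ∎

## Appendix B. Smooth convex losses: Proofs for Section 3.1

For $\alpha>1/2$, Eq. (3) is trivial because of the $O(\alpha^3)$ term. We take $\alpha\le1/2$ until the proof of claim (c).

Let $\hat R,\hat R^s$ be the two empirical risks. At $\theta_*$, define
$$
\xi=\nabla\hat R,\quad W=\nabla^2\hat R-H,\quad T=\nabla^3R,\quad\hat g=\nabla\hat R^s,\quad\hat H_s=\nabla^2\hat R^s.
$$
Let $\bar M,\bar M_s$ be the averages of $M$ over the two samples. By the Marcinkiewicz–Zygmund inequality, $\xi$, $W$, $\nabla^3\hat R(\theta_*)-T$ and $\bar M-\mathbb EM$ are $O(n^{-1/2})$ in every $L^q$. Also, $\bar M_s$ is bounded in every $L^q$.

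**Localization.** Let $h=\lambda_{\min}(H)$. Choose $\rho>0$ such that $\rho(\mathbb EM+1)\le h/4$, Assumption 1(b) holds on the ball $\mathsf B(\theta_*,\rho)$, and no truncation occurs on this ball. Define the event
$$
\mathcal G:=\big\{\bar M\le\mathbb EM+1,\ \ \|W\|\le h/4,\ \ \|\xi\|\le h\rho/32,\ \ \alpha\bar M_s\le h\rho/32\big\}.
$$
By Markov's inequality, $\mathbb P(\mathcal G^c)=O(n^{-k}+\alpha^k)$ for each $k$. We write $X=O_*(a)$ if $\|X\mathbf 1_{\mathcal G}\|_{L^q}\le C_qa$ for all $q<\infty$. By Hölder's inequality, such bounds can be multiplied.

On $\mathcal G$ we have $\nabla^2\hat R\succeq(h/2)I$ on the ball. The weighted objective is therefore $(h/4)$-strongly convex there, and its gradient at $\theta_*$ has norm at most $h\rho/16$. So it is larger on the boundary of the ball than at the center. By convexity it has a unique global minimizer, which lies inside the ball. The same holds for $\hat R$. Strong convexity then gives
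$$
u:=\hat\theta(0)-\theta_*=O_*(n^{-1/2}),\qquad\delta:=\hat\theta(\alpha)-\hat\theta(0)=O_*(\alpha).
$$

**Proof of claim (a).** Expanding $\nabla\hat R(\theta_*+u)=0$ yields
$$
\xi+Hu+Wu+\tfrac12T[u,u]=O_*(n^{-3/2}).
$$
Hence $u=u_1+u_2+O_*(n^{-3/2})$, where
$$
u_1:=-H^{-1}\xi,\qquad u_2:=-H^{-1}\big(Wu_1+\tfrac12T[u_1,u_1]\big).
$$
These satisfy $\mathbb Eu_1=0$, $\mathbb Eu_1u_1^{\mathsf T}=\Sigma/n$ and $\mathbb Eu_2=b/n$. Moreover,
$$
R^s(\hat\theta(0))-R^s(\theta_*)=\langle g,u_1+u_2\rangle+\tfrac12\langle u_1,H_su_1\rangle+O_*(n^{-3/2}).
$$
We take expectations, using the event $\mathcal G$ with $\alpha=0$. Here and below, the truncated losses and the explicit terms are bounded in $L^2$, so their contributions on $\mathcal G^c$ are $O(\mathbb P(\mathcal G^c)^{1/2})$. This proves (a).

**Proof of claim (b).** Let $\hat H:=\nabla^2\hat R(\hat\theta(0))=H+W+T[u]+O_*(n^{-1})$. The stationarity condition for $\hat\theta(\alpha)$ gives
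$$
\delta=-\alpha\hat H^{-1}\nabla\hat R^s(\hat\theta(0))+O_*(\alpha^2).
$$
Since $\nabla R(\hat\theta(0))=O_*(n^{-1/2})$, Taylor's formula gives
$$
\begin{aligned}
R(\hat\theta(\alpha))-R(\hat\theta(0))={}&-\alpha\big\langle\hat H^{-1}\nabla R(\hat\theta(0)),\nabla\hat R^s(\hat\theta(0))\big\rangle\\
&+\frac{\alpha^2}2\langle\hat g,H^{-1}\hat g\rangle+O_*(\alpha^2n^{-1/2}+\alpha^3).
\end{aligned}
$$
The second term has mean $A_m\alpha^2/2$. For the first term, observe that
$$
\nabla R(\hat\theta(0))-\hat Hu=-Wu-\tfrac12T[u,u]+O_*(n^{-3/2})=Hu_2+O_*(n^{-3/2}).
$$
Consequently,
$$
\hat H^{-1}\nabla R(\hat\theta(0))=u_1+2u_2+O_*(n^{-3/2}).
$$
We also have $\nabla\hat R^s(\hat\theta(0))=\hat g+\hat H_su_1+O_*(n^{-1})$. The inner product in the first term therefore equals
$$
\langle u_1+2u_2,\hat g\rangle+\langle u_1,\hat H_su_1\rangle+O_*(n^{-3/2}).
$$
The two samples are independent, so the explicit part has mean $B/n$. Together with (a), this proves (b).

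**Proof of claim (c).** If $B>0$, Eq. (3) with $\alpha=c/n$ and $c>0$ small shows that the surrogate helps. If $B<0$, then $g\ne0$ because $\operatorname{Tr}(H_s\Sigma)\ge0$, and hence $A_m>0$. We may thus assume $A_m>0$ from now on.

For every $\varepsilon>0$ there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and $n$ large,
$$
\big|\mathscr R_n(\alpha)-\mathscr R_n(0)-A_m\alpha^2/2+B\alpha/n\big|\le\varepsilon(\alpha^2+\alpha/n)+O(n^{-k}).
$$
Since $k$ and $\varepsilon$ are arbitrary, this gives the remaining assertions on $[0,\alpha_0]$.

It remains to rule out $\alpha\ge\alpha_0$. Since $A_m>0$, there are constants $c,C>0$ such that the event
$$
\big\{\|\hat g\|\ge c,\ \ \bar M+\bar M_s\le C,\ \ \|\xi\|\le\alpha_0c/2\big\}
$$
has probability bounded away from zero for large $n$. On this event, the weighted objective has gradient of norm at least $\alpha_0c/2$ at $\theta_*$, and Hessian at most $C$ nearby. It therefore has no minimizer in some fixed ball around $\theta_*$. Outside that ball, $R-R(\theta_*)$ is bounded away from zero by convexity. So $\inf_{\alpha\ge\alpha_0}\mathscr R_n(\alpha)$ is bounded away from zero, whereas $\mathscr R_n(0)\to0$. ∎

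## Appendix C. Exponential families: Proofs for Section 3.2

**Proof of claim (a).** An affine function that is nonnegative on $\mathbb R^d$ is constant. By Eq. (4), the family is therefore benign if and only if $\det\nabla^2\varphi=1/\det V$ is constant.

We use the Jörgens–Calabi–Pogorelov theorem [Pog72]: a smooth convex function on $\mathbb R^d$ whose Hessian determinant is a positive constant is a quadratic polynomial. (Characterizing families by $\det V$ through this equation is a known idea; see [KM13].) So $\det V$ is constant exactly when $\varphi$, and hence $\psi$, is quadratic. This is the Gaussian case.

Otherwise $\nabla\log\det V$ is analytic and not identically zero, so it is nonzero almost everywhere. At each such $\mu$, the set $\{\mu_s:B(\mu,\mu_s)<0\}$ is an open half-space.

**Proof of claim (b).** Suppose the family is benign. Let $x_0$ be a point of largest norm in $\overline{\mathcal M}$. We show that $x_0$ is an atom.

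For all $x\in\overline{\mathcal M}$, the inequality $\|x\|\le\|x_0\|$ gives
$$
\|x-x_0\|^2\le2\langle x_0,x_0-x\rangle.\tag{5}
$$
Fix $\mu_1\in\mathcal M$ and let $\mu_t=x_0+t(\mu_1-x_0)$ for $t\in(0,1]$. Averaging Eq. (5) under the member with mean $\mu_t$ yields $\operatorname{Tr}V(\mu_t)\le Ct$. On the other hand,
$$
0\le B(\mu_t,x_0)=d-t\,\partial_t\log\det V(\mu_t),
$$
so that $\det V(\mu_t)\ge t^d\det V(\mu_1)$.

The bounds on the trace and the determinant together force $\lambda_{\min}(V(\mu_t))\ge ct$. Therefore $0\le\partial_t^2\varphi(\mu_t)\le C'/t$. Integrating twice shows that $\varphi(\mu_t)$ stays bounded as $t\downarrow0$. By lower semicontinuity, $\varphi(x_0)<\infty$.

Finally, for all $r>0$,
$$
\varphi(x_0)\ge r\|x_0\|^2-\psi(rx_0)=-\log\int e^{-r\langle x_0,x_0-x\rangle}\nu(dx).
$$
By Eq. (5) and dominated convergence, the integral tends to $\nu(\{x_0\})$ as $r\to\infty$. Hence $\nu(\{x_0\})>0$.

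**Proof of claim (c).** Closure under scaling gives $V(c\mu)=c^2V(\mu)$, so $\langle\mu,\nabla\log\det V(\mu)\rangle=2d$. The claim follows from Eq. (4). ∎

## Appendix D. Log-linear models: Proofs for Section 3.3

### D.1 A kernel formula

For positive weights $w$ on $\mathcal Z$, let $Q_w$ be the reproducing kernel of $\mathcal F$ in $L^2(w)$. That is, $Q_w(z,y)=\sum_ie_i(z)e_i(y)$ for any orthonormal basis $(e_i)$ of $\mathcal F$. Define
$$
\beta_w(z):=\sum_yw(y)\,Q_w(z,y)\,Q_w(y,y).
$$
Note that $\beta_{cw}=\beta_w/c$ for $c>0$.

Let $P$ be a member of the model, and put $\tilde x=x-\mu$. Then $Q_P(z,y)=1+\langle\tilde x(z),V^{-1}\tilde x(y)\rangle$. Since $\nabla^3\psi$ is the third central moment of $x$,
$$
\nabla_\mu\log\det V=V^{-1}\,\mathbb E_{y\sim P}\big[\tilde x(y)(Q_P(y,y)-1)\big].
$$
We have $\mathbb E_yQ_P(z,y)=1$ and $\mathbb E_yQ_P(y,y)=d+1$. So Eq. (4) becomes
$$
B(\mu,x(z))=d+\mathbb E_y\big[(Q_P(z,y)-1)(Q_P(y,y)-1)\big]=\beta_P(z)-1.
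$$

### D.2 Decomposable models

We use the following standard facts [Lau96, Chapters 2 and 4]. The maximal cliques can be ordered as $C_1,C_2,\dots$ so that, for $j\ge2$, the set $S_j:=C_j\cap\bigcup_{i<j}C_i$ lies in one earlier clique. Put $S_1=\emptyset$. Under every $P$ in the model, $z_{C_j}$ is conditionally independent of the variables in the earlier cliques, given $z_{S_j}$.

Let $\mathcal F_j$ consist of the functions of $z_{C_j}$ with conditional mean zero given $z_{S_j}$. By conditional independence, these spaces are orthogonal to each other and to the constants. By induction on $j$, they span $\mathcal F$ together with the constants.

The space of functions of $z_C$ has kernel $\mathbf 1\{z_C=y_C\}/P(y_C)$, where $P(y_C)$ denotes the marginal probability. Therefore
$$
Q_P(y,y)=1+\sum_j\Big(\frac1{P(y_{C_j})}-\frac1{P(y_{S_j})}\Big)>1.
$$
This function of $y$ lies in $\mathcal F$, so the reproducing property gives $\beta_P(z)=Q_P(z,z)$. Hence $B(\mu,x(z))=Q_P(z,z)-1>0$. Averaging over $z\sim\mathcal D^s$ proves the formula in Theorem 3.

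### D.3 Non-decomposable models

Call a subset $\mathcal Y\subseteq\mathcal Z$ *negative* if the restricted space $\mathcal F|_{\mathcal Y}$ has $\beta_w(z)<0$ for some $z\in\mathcal Y$ and some $w=e^f$ with $f\in\mathcal F|_{\mathcal Y}$. By Section D.1, it suffices to show that $\mathcal Z$ is negative.

A *face* is a nonempty set of the form $\{\lambda=0\}$ with $\lambda\in\mathcal F$ and $\lambda\ge0$.

**Lemma D.1.** *If some face is negative, then $\mathcal Z$ is negative.*

*Proof.* Faces are the preimages under $x$ of the faces of the polytope $\overline{\mathcal M}$. Any proper face of a polytope is reached by repeatedly passing to a facet. So it suffices to treat one such step. In this step, $\mathcal Y=\{\lambda=0\}$ with $\lambda\not\equiv0$, and every function in $\mathcal F$ that vanishes on $\mathcal Y$ is a multiple of $\lambda$. Scale $\lambda$ so that its smallest positive value is $1$.

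Let $f$ and $z$ witness that $\mathcal Y$ is negative, with kernel $Q'$ and value $\beta'(z)<0$. Extend $f$ to an element of $\mathcal F$ and set $w=e^f\varepsilon^{\lambda}$, so that $\log w\in\mathcal F$. We claim that $\beta_w(z)\to\beta'(z)$ as $\varepsilon\downarrow0$.

Decompose
$$
Q_w(y,y')=Q^\perp(y,y')+\frac{\lambda(y)\lambda(y')}{\|\lambda\|_w^2},
$$
where $Q^\perp$ is the kernel of the orthogonal complement of $\lambda$ in $\mathcal F$. Note that $\|\lambda\|_w^2\asymp\varepsilon$.

Fix functions $e_i\in\mathcal F$ whose restrictions form an orthonormal basis of $\mathcal F|_{\mathcal Y}$ for the weights $e^f$. Since $\langle e_i,\lambda\rangle_w=O(\varepsilon)$, the functions $e_i-\lambda\langle e_i,\lambda\rangle_w/\|\lambda\|_w^2$ stay bounded. They form a basis of the complement, they agree with $e_i$ on $\mathcal Y$, and their Gram matrix is $I+O(\varepsilon)$. Thus $Q^\perp$ is bounded and converges to $Q'$ on $\mathcal Y\times\mathcal Y$.

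Since $\lambda(z)=0$, we have $Q_w(z,\cdot)=Q^\perp(z,\cdot)$. By orthogonality, $\sum_yw(y)Q^\perp(z,y)\lambda(y)=0$. Therefore
$$
\beta_w(z)=\sum_yw(y)Q^\perp(z,y)Q^\perp(y,y)+\frac1{\|\lambda\|_w^2}\sum_yw(y)Q^\perp(z,y)\big[\lambda(y)^2-\lambda(y)\big].
$$
The first sum tends to $\beta'(z)$. Only points with $\lambda(y)>1$ contribute to the second sum. They have $w(y)=o(\varepsilon)$, so the second term tends to zero. ∎

**Lemma D.2.** *Let $\mathcal Y=\{\pm1\}^k$ with $k\ge3$. Suppose $\mathcal F|_{\mathcal Y}$ is the span of the functions of at most $k-1$ coordinates. Then $\mathcal Y$ is negative.*

*Proof.* Let $\chi(y)=\prod_iy_i$, so that $\mathcal F|_{\mathcal Y}=\{f:\sum_y\chi(y)f(y)=0\}$. Put $a=1/w$ and $U=\sum_ya(y)$. In $L^2(w)$, this space is the orthogonal complement of $\chi a$. Hence
$$
Q_w(z,y)=a(z)\mathbf 1\{z=y\}-\frac{\chi(z)\chi(y)a(z)a(y)}U,
$$
$$
\beta_w(z)=Q_w(z,z)-\frac{\chi(z)a(z)}U\sum_y\chi(y)Q_w(y,y).
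$$

Since $k\ge3$, there are three distinct points $z,z',z''$ with $\chi=1$. Set $a(z)=2$, $a(z')=1$, $a(z'')=\eta^3/2$, and $a=\eta$ elsewhere. Then $\sum_y\chi(y)\log a(y)=0$, so $\log w\in\mathcal F|_{\mathcal Y}$.

As $\eta\downarrow0$ we have $U\to3$. Both $Q_w(z,z)$ and $Q_w(z',z')$ tend to $2/3$, and the other diagonal entries tend to $0$. Thus $\beta_w(z)\to\frac23-\frac23\cdot\frac43=-\frac29$. ∎

We now complete the proof of Theorem 3. Consider the graph whose edges are the two-element sets in $\mathcal C$. If the model is not decomposable, one of two cases occurs.

*Case 1: some clique is not in $\mathcal C$.* Take a minimal such clique, which has size $k\ge3$. Restrict each of its variables to two values, and fix all other variables. This set is a face, because it is the zero set of a sum of indicator functions of single variables. By minimality of the clique, the restricted space is the one in Lemma D.2.

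*Case 2: the graph has a chordless cycle $v_1,\dots,v_k$ with $k\ge4$.* Restrict the variables on the cycle to two values, labeled $\pm1$, and fix all others. In addition, impose $z_{v_3}=\dots=z_{v_k}$. This set is a face, because the indicators of disagreement along edges belong to $\mathcal F$. Every $C\in\mathcal C$ meets the cycle in at most an edge. So the restricted space is spanned by the functions of pairs among $z_{v_1},z_{v_2},z_{v_3}$, and Lemma D.2 applies with three coordinates.

In both cases Lemma D.1 shows that $\mathcal Z$ is negative. ∎

## Appendix E. Logistic regression: Proofs for Section 3.4

Let $V(\theta)=\mathbb E[\sigma'(\langle\theta,x\rangle)xx^{\mathsf T}]$. Let $\mu,\mu_s$ be the means of $yx$ under $\mathcal D,\mathcal D^s$. Assumption 1 holds, with $H=K=H_s=V(\theta_*)$ and $g=\mu-\mu_s$. The first term of $b$ vanishes, since $\nabla^2\ell$ depends only on $x$ and $\mathbb E[\nabla\ell\mid x]=0$. Thus
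$$
B=d+\langle\mu_s-\mu,\,V^{-1}\nabla_\theta\log\det V\rangle.
$$
If $\theta_*=0$, symmetry gives $B=d$. Otherwise write $\theta_*=re$ with $r>0$ and $\|e\|=1$.

**Reduction to one-dimensional integrals.** Let $u=|\langle e,x\rangle|$, and define
$$
J_k:=\mathbb E[u^k\sigma'(ru)],\qquad I_k:=\mathbb E[u^k\sigma(-ru)],\qquad a_k:=J_{k+2}/J_k.
$$
The matrix $V$ has eigenvalue $J_2$ along $e$ and eigenvalue $J_0$ on $e^\perp$. Both decrease in $r$. Also,
$$
\langle\mu_s-\mu,e\rangle\le\mathbb E\big[\langle e,x\rangle\big(\mathbf 1\{\langle e,x\rangle>0\}-\sigma(r\langle e,x\rangle)\big)\big]=I_1,
$$
with equality for the labels $y=\mathbf 1\{\langle e,x\rangle>0\}$. These labels therefore minimize $B$, and the minimum is
$$
B_{\min}=d+\frac{I_1}{J_2}\,\partial_r\big[\log J_2+(d-1)\log J_0\big].
$$
Gaussian integration by parts gives $r\,\partial_r\log J_k=a_k-k-1$ and $rJ_2=2I_1-I_3$. Substituting,
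$$
\begin{aligned}
\frac{rJ_2}{I_1}B_{\min}&=a_2+(d-1)a_0+d-2-d\,\frac{I_3}{I_1}\\
&=(a_0+a_2-2a_1)+(d-2)(1+a_0-a_1)+d\Big(a_1-\frac{I_3}{I_1}\Big).
\end{aligned}
$$

**Proof of claim (a).** We determine the sign of each of the three terms. Let $\mathbb P_k$ be the law on $(0,\infty)$ with density proportional to $u^k\sigma'(ru)e^{-u^2/2}$, so that $a_k=\mathbb E_ku^2$. Let
$$
\zeta(u):=u^2+ru\tanh(ru/2).
$$
Since $(\log\sigma')'(t)=-\tanh(t/2)$, integration by parts gives $\mathbb E_k\zeta=k+1$.

*Third term.* We have $\sigma'(ru)=\sigma(ru)\sigma(-ru)$. Thus $\mathbb P_1$ is obtained from the density proportional to $u\sigma(-ru)e^{-u^2/2}$ by a strictly increasing reweighting. Hence $a_1>I_3/I_1$.

*Second term.* We have $1+a_0-a_1=\mathbb E_1[\zeta-u^2]-\mathbb E_0[\zeta-u^2]$. This is nonnegative, because $\zeta-u^2$ and $d\mathbb P_1/d\mathbb P_0$ are both increasing.

*First term.* Let
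$$
\chi(u):=\frac{d\mathbb P_0}{d\mathbb P_1}+\frac{d\mathbb P_2}{d\mathbb P_1}-2=\frac cu+c'u-2,\qquad c,c'>0.
$$
Then $\mathbb E_1\chi=0$ and $\mathbb E_1[\chi\zeta]=1+3-4=0$. The function $\chi$ is strictly convex, has mean zero, and tends to $+\infty$ at both ends. It is therefore negative exactly on an interval $(u_-,u_+)$. The expansion
$$
t\tanh(t/2)=\sum_{j\ge1}\frac{4t^2}{t^2+\pi^2(2j-1)^2}
$$
shows that $\zeta$ is a strictly increasing concave function of $u^2$. Hence $u^2$ is a convex function of $\zeta$. Let $L$ be the affine function with $L(\zeta(u_\pm))=u_\pm^2$. By convexity, $u^2-L(\zeta)$ is nonpositive on $(u_-,u_+)$ and nonnegative elsewhere. Consequently,
$$
a_0+a_2-2a_1=\mathbb E_1[\chi u^2]=\mathbb E_1\big[\chi\,(u^2-L(\zeta))\big]\ge0.
$$

Thus $B_{\min}>0$ for $d\ge2$, and Theorem 1 applies.

**Proof of claim (b).** For $d=1$, $B_{\min}$ has the sign of $a_2-1-I_3/I_1$. Removing the decreasing factor $e^{-u^2/2}$ from the density of $\mathbb P_2$ can only increase the mean of $u^2$. The logistic density $\sigma'$ has second moment $\pi^2/3$ and fourth moment $7\pi^4/15$. Hence $a_2\le7\pi^2/(5r^2)<1$ for $r\ge4$, and so $B_{\min}<0$. ∎

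## Appendix F. Data-driven weights: Proofs for Section 3.5

Let $v(y):=t(y)(\mu_s-y)$. This vector field is differentiable on all of $\mathcal M$. At $\mu_s$, continuity of $t$ suffices, and the derivative is $-t(\mu_s)I$.

Outside an event of probability $O(n^{-3})$, the sample mean $\bar x$ lies in a small fixed ball around $\mu$. There, for large $n$, weighted ERM returns the member with mean $\bar x+v(\bar x)/n$, and no truncation occurs. The excess risk of the member with mean $y$ is
$$
L(y)=\varphi(\mu)-\varphi(y)-\langle\nabla\varphi(y),\mu-y\rangle,
$$
whose gradient is $\nabla L(y)=V(y)^{-1}(y-\mu)$. With $\omega:=V^{-1}v$, Taylor's formula gives
$$
L\Big(\bar x+\frac{v(\bar x)}n\Big)-L(\bar x)=\frac1n\langle\bar x-\mu,\omega(\bar x)\rangle+\frac1{2n^2}\langle v(\bar x),\nabla^2L(\bar x)v(\bar x)\rangle+O(n^{-3}).
$$

We linearize $\omega$ at $\mu$ and take expectations. Since $\operatorname{Cov}(\bar x)=V/n$ and $n\|\bar x-\mu\|^2$ is uniformly integrable, the first term contributes $n^{-2}\operatorname{Tr}(V\,\mathrm D\omega)+o(n^{-2})$. Because $V^{-1}=\nabla^2\varphi$, we have $\operatorname{Tr}(V\,\mathrm D\omega)=\operatorname{div}v-\langle v,\nabla\log\det V\rangle$. Therefore
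$$
\Gamma_t=\frac12\langle v,V^{-1}v\rangle+\det V\cdot\operatorname{div}\Big(\frac v{\det V}\Big).\tag{6}
$$

**Proof of claim (a).** For $t=c\det V$, Eq. (6) gives
$$
\Gamma_t=t\,\Big[\frac c2\langle\Delta,\operatorname{adj}V\,\Delta\rangle-d\Big].
$$
We have $\|\Delta\|\le D$ and $V\preceq(D^2/4)I$, so $\operatorname{adj}V\preceq(D^2/4)^{d-1}I$. For $c=d\,4^{d-1}D^{-2d}$, the bracket is at most $-d/2$.

**Proof of claim (b).** Use polar coordinates $\mu=\mu_s+re$, with $\|e\|=1$ and $0<r<r_{\max}(e)$. Set
$$
F:=\frac{r^d\,t}{\det V},\qquad q:=r^{1-d}\langle e,\operatorname{adj}V\,e\rangle>0.
$$
A change of variables gives $J(\mu)=r^d\int_r^{r_{\max}}q\,dr'$. Eq. (6) becomes
$$
\Gamma_t=r^{1-d}\det V\cdot\big(\tfrac12qF^2-\partial_rF\big).\tag{7}
$$

Suppose $\Gamma_t\le0$. Then $F$ is nondecreasing along each ray. If $F(r)>0$, then $\partial_r(1/F)\le-q/2$ from $r$ onward. Integrating gives $\int_r^{r_{\max}}q\,dr'\le2/F(r)$, which is the bound $t\le2\det V/J$.

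If the rule is improving, then $F$ is nonnegative and strictly increasing along rays, so $t>0$ away from $\mu_s$. Hence $J\le2\det V/t$ is locally bounded there.

Conversely, suppose $J$ is locally bounded. Choose $r_0$ so that the closed ball of radius $r_0$ around $\mu_s$ lies in $\mathcal M$. By compactness of the sphere,
$$
C:=\sup_e\int_{r_0}^{r_{\max}(e)}q(r',e)\,dr'<\infty.
$$
Define
$$
Y(r,e):=r^{-d}+C-\int_{r_0}^rq(r',e)\,dr'>0,\qquad t:=\frac{\det V}{r^dY}.
$$
The function $t$ is smooth away from $\mu_s$. Since $q=O(r^{1-d})$ near $r=0$, we have $r^dY\to1$ uniformly in $e$ as $r\to0$. So $t$ extends continuously, with $t(\mu_s)=\det V(\mu_s)$, and is a rule.

For this rule $F=1/Y$, and
$$
\partial_rF=F^2\big(d\,r^{-d-1}+q\big)>\tfrac12qF^2.
$$
By Eq. (7), $\Gamma_t<0$ away from $\mu_s$. At $\mu_s$, Eq. (6) gives $\Gamma_t(\mu_s)=-d\,t(\mu_s)<0$. ∎
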